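\documentclass[11pt]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\V}[1]{\mathit{#1}}

\begin{document}

\title{Group Mutual Exclusion from Reads and Writes in Logarithmic Time and Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give an algorithm for the {\bf Group Mutual Exclusion (GME) Problem} that uses only atomic reads and writes and makes $O(\log N)$ Remote Memory References (RMRs) per invocation in the Cache-Coherent (CC) model. It satisfies {\em Mutual Exclusion, Starvation Freedom, Bounded Exit, Concurrent Entry} and {\em First Come First Served}, for any number of sessions. It uses $O(N)$ multi-writer registers, each holding $O(\log N)$ bits and at most one session number. To our knowledge, the best previous RMR bound for these properties from reads and writes was $O(N)$, and all sublinear bounds needed stronger instructions. By known lower bounds, both the RMR complexity and the number of registers are asymptotically optimal among deterministic read/write algorithms.
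\end{abstract}

\section{Introduction}

In the {\em Group Mutual Exclusion} problem of Joung \cite{Jou00}, processes may share a resource as long as they want it for the same purpose. A process leaves its {\em Remainder Section} with a positive integer, called its {\em session}. It then runs an {\em Entry Section}, the {\em Critical Section (CS)} and an {\em Exit Section}. These three form an {\em invocation}, during which the process is {\em active}. The session may change from one invocation to the next. Active processes with different sessions {\em conflict}.

The entry section starts with a {\em doorway}, which takes a bounded number of steps, and continues with a {\em waiting room}. Process $p$ {\em doorway precedes} process $q$ if the doorway of $p$ ends before that of $q$ starts. We require the five properties studied in \cite{Hadz01,HGG18}.

\begin{description}
\item[P1] {\bf Mutual Exclusion:} Processes that are in the CS together have the same session.
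\item[P2] {\bf Starvation Freedom:} If every stay in the CS is finite, then every entry section terminates.
\item[P3] {\bf Bounded Exit:} The exit section takes a bounded number of steps.
\item[P4] {\bf Concurrent Entry:} In any interval during which no process conflicting with $p$ is active, $p$ takes a bounded number of steps of its entry section.
\item[P5] {\bf First Come First Served (FCFS):} If $p$ doorway precedes a conflicting process $q$, then $q$ does not enter the CS before $p$.
\end{description}

The interval in P4 may start in the middle of the entry section. Thus, once the last conflicting process has left, $p$ must get in even if all other processes of its own session are stalled.

\subsection{Model}

There are $N$ asynchronous processes $P_1,\ldots,P_N$, and every active process eventually takes another step. They communicate through atomic multi-writer registers. A step reads one register, writes one register, or is local. By adding processes that never become active, we assume that $N\ge 2$ is a power of two. Logarithms are binary.

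We use the CC model of \cite{HGG18}. Every write is an RMR and invalidates all cached copies of the register, even if the value does not change. A read is an RMR if the reader has no valid copy, and it leaves a copy in the reader's cache. {\em Time} is the worst-case number of RMRs in an invocation. {\em Space} is the number of shared registers. As in \cite{HGG18}, a register may hold one session number together with $O(\log N)$ further bits. We only copy session numbers and test them for equality.

\subsection{Our Contribution and Related Work}

Hadzilacos \cite{Hadz01} gave the first algorithm satisfying P1 through P5, and Jayanti, Petrovic and Tan \cite{JPT03} reduced its space to $O(N)$. He, Gopalakrishnan and Gafni \cite{HGG18} showed that both algorithms can make $\Omega(N^2)$ RMRs. Their main theorem achieves P1 through P5 with reads and writes, $O(N)$ RMRs and $O(N)$ bounded registers. A later FCFS read/write solution to Hadzilacos's problem appears in \cite{Later20}. Keane and Moir \cite{KM99} achieve $O(\log N)$ RMRs with reads and writes, but without P3, P4 and P5.

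Stronger instructions give faster algorithms. Danek and Hadzilacos \cite{DH04} use read-modify-write instructions to obtain $O(\log N)$ RMRs for two sessions in the CC model. They also prove an $\Omega(N)$ lower bound in the distributed shared memory model. Bhatt and Huang \cite{BH10} use LL/SC to obtain $O(\min(k,\log N))$ RMRs for any number of sessions, where $k$ is the point contention. Gokhale and Mittal \cite{GM18} obtain constant step complexity in the absence of conflicts, and Maor and Taubenfeld \cite{MT21} obtain constant RMR complexity, both with read-modify-write instructions. Compare-and-swap and LL/SC can be simulated from registers with $O(1)$ RMRs \cite{GHHW12}. That simulation makes processes wait, however, so it does not preserve P3, P4 or a bounded doorway.

We improve the time bound in the main theorem of \cite{HGG18} from $O(N)$ to $O(\log N)$. The model, the five properties, the linear space and the asymptotic register size stay the same (Theorem~\ref{main}). The new bound matches the lower bound of Attiya, Hendler and Woelfel \cite{AHW08}. Table~\ref{tab} compares read/write algorithms; the earlier rows are taken from \cite{HGG18}.

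\begin{table}
\centering
\caption{Read/write GME algorithms with bounded registers in the CC model}
\label{tab}
\begin{tabular}{||l||c|c|c|c|c|c||}\hline
Algorithm & RMR & Space & P2? & P3? & P4? & P5?\\ \hline\hline
Joung \cite{Jou00} & $\infty$ & $O(N)$ & Yes & Yes & Yes & No\\ \hline
Keane and Moir \cite{KM99} & $O(\log N)$ & $O(N)$ & Yes & No & No & No\\ \hline
Hadzilacos \cite{Hadz01} & $O(N^2)$ & $O(N^2)$ & Yes & Yes & Yes & Yes\\ \hline
Jayanti et al.\ \cite{JPT03} & $O(N^2)$ & $O(N)$ & Yes & Yes & Yes & Yes\\ \hline
He et al.\ \cite{HGG18} & $O(N)$ & $O(N)$ & Yes & Yes & Yes & Yes\\ \hline\hline
This work ({\bf TGME Algorithm}) & $O(\log N)$ & $O(N)$ & Yes & Yes & Yes & Yes\\ \hline
\end{tabular}
\end{table}

Section~\ref{tree} introduces {\em session trees}, which record whether a session is still present. They do a job for which $f$-arrays \cite{Jay02} and scalable nonzero indicators \cite{ELLM07} use LL/SC or compare-and-swap. Their guarantee is weaker, which lets us build them from registers. Section~\ref{room} uses them to build a {\em room} that can be left without waiting. Section~\ref{algo} presents the GME algorithm. The proofs are in Appendices I--III.

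Several ingredients come from earlier work. Writing one's identifier to a register and then checking other registers recalls Lamport's fast mutual exclusion algorithm \cite{Lamp87}. Recycling memory by checking one process at a time follows Anderson and Moir \cite{AM95}. We combine this with an observation used in \cite{HGG18}: of two different sessions, at least one differs from any given third. Our conflict test is a reusable form of the tree-based conflict detector of Aspnes and Ellen \cite{AE14}. The two alternating colors come from Taubenfeld \cite{Tau04}, and waiting for one color to drain resembles a grace period in read-copy update \cite{MS98}. Tickets found by binary search and kept in a lock-protected priority queue come from Danek and Golab \cite{DG10}.

\section{Session Trees}
\label{tree}

A session tree is a rooted tree whose leaves belong to distinct processes. The {\em path} of a process runs from its leaf to the root. Each node $v$ has a parameter $K_v\ge3$ and the following variables.

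\begin{itemize}
\item A {\em header} $\V{Head}[v]$, initially $(0,0)$, holding a session and an index modulo $K_v$.
\item For each index $k$ modulo $K_v$, a {\em record} of three registers. The register $\V{Cell}[v][k]$ holds {\tt empty} (initially), {\tt full}, or a process identifier. The bits $\V{Ask}[v][k]$ and $\V{Go}[v][k]$ are initially false and matter only in Section~\ref{room}.
\item For each process $P_i$ below $v$, a bit $\V{Cert}[i][v]$, initially false, that only $P_i$ writes. The bits of $P_i$ in one tree are packed into one register.
\end{itemize}

The methods are in Figure~\ref{ftree}. In all figures, statements and conditions are evaluated from left to right, one register access at a time, and a one-line {\tt then} governs the rest of its line up to an {\tt else}. The method \textsc{Prepare} does nothing except in the trees of Section~\ref{room}.

\begin{figure}[ht]
\small
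\begin{verbatim}
SWITCH(v,s):
 1  (t,k) := Head[v]
 2  if t = s then return k
 3  PREPARE(v,t,k,s)
 4  Cell[v][k+2] := empty; Ask[v][k+2] := false; Go[v][k+2] := false
 5  Head[v] := (s,k+1); return k+1
MARK(v,s):
 6  k := SWITCH(v,s); Cell[v][k] := full
CLEAN(T,s):
 7  for each v on my path in T, from leaf to root:
 8      (t,k) := Head[v]
 9      if t = s then
10          Cert[i][v] := false; Cell[v][k] := i
11          if OWNER(w) != s for every child w of v then Cert[i][v] := true
OWNER(v):
12  (t,k) := Head[v]; x := Cell[v][k]
13  if x = empty or (x != full and Cert[x][v]) then return 0
14  if Head[v].session = t then return t else return 0
\end{verbatim}
\caption{Session tree methods for process $P_i$}
\label{ftree}
\end{figure}

A process uses a tree in successive {\em visits}. In a visit with session $s$, it marks an initial segment of its path, starting at the leaf, and later calls \textsc{Clean} once with the same $s$. It {\em occupies} each node $v$ of its path from the start of the visit until it finishes the iteration of \textsc{Clean} for $v$. At nodes other than the root, \textsc{Switch} is called only from \textsc{Mark}.

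A departing process never writes ``nobody is here'' into a cell, since such a write could be delayed and erase a later mark. It writes its own name, then examines the children, and reports the result in its own register. A delayed write can therefore hide nobody. When everybody has left, the last process to write the cell finds the children vacant and says so.

A delayed write can still make a vacant node look occupied. If the writer belongs to an old session, this could violate P4. For this reason a node moves to a new record whenever its session changes. We need two conditions on the use of a tree.

\begin{description}
\item[C1] Calls of \textsc{Switch} or \textsc{Mark} on the same node with different sessions do not overlap.
\end{description}

Number the periods between changes of $\V{Head}[v]$ as {\em tenures} $0,1,2,\ldots$ of $v$. The session of a tenure is the one in the header. A call of \textsc{Switch} that reads the header in tenure $k$ and reaches line 3 is an {\em opener} of tenure $k+1$.

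Under C1, induction on $k$ gives the following facts. The openers of tenure $k+1$ overlap one another, since none returns before the header changes. They therefore have one session and write one value. An opener of tenure $k+2$ has a different session, so it starts after they have all returned. Hence tenure $k$ has index $k \bmod K_v$, and consecutive tenures have different sessions.

\begin{description}
\item[C2] A process that reads $\V{Head}[v]$ in tenure $k$ at line 8 (or at line 27 below) finishes the resulting accesses to record $k$ before any opener of tenure $k+K_v-1$ executes line 4.
\end{description}

Appendix I proves that, under C1 and C2, \textsc{Owner} reports every undisturbed mark and reports no session that has left.

\section{A Room with Bounded Exit}
\label{room}

A room has two methods, \textsc{Enter}$(s)$ and \textsc{Exit}$(s)$, which each process calls alternately. A process is {\em inside} from the return of \textsc{Enter} to the call of \textsc{Exit}. It is {\em present} from the call of \textsc{Enter} to the return of \textsc{Exit}. In this section we assume that calls of \textsc{Enter} with different sessions never overlap. The task of the room is to make a new session wait until the previous one has left.

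The room has a complete binary session tree $\V{Main}$ on all $N$ processes. A new session waits for the root to become vacant and then marks its paths. The difficulty is C2, because a departing process may sleep just before a write. To handle this, each change of session at a node checks one {\em guard} of that node, in round-robin order. A guard is checked in two consecutive tenures. One of their two sessions conflicts with the sleeper, so it may wait for the sleeper without violating P4.

If the guards were single processes, we would need $\Theta(N\log N)$ records. Instead, let $B$ be the power of two with $\log N\le B<2\log N$, and divide the processes into {\em blocks} of $B$ consecutive leaves. Each block has its own session tree, consisting of a root with $B$ leaves. The guards of a node $v$ are as follows.

\begin{itemize}
\item In a block tree, they are the processes whose paths contain $v$.
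\item In $\V{Main}$, they are the blocks that contain such a process.
\end{itemize}

Number the guards of $v$ from $0$ to $m_v-1$, and let $K_v=6m_v$. Each process also has a register $\V{Sess}[i]$, initially $0$. The code is in Figure~\ref{froom}.

\begin{figure}[ht]
\small
\begin{verbatim}
PREPARE(v,t,k,s):
15  if v is a root and t != 0 then
16      Ask[v][k] := true
17      if OWNER(v) != t then Go[v][k] := true
18      wait until Go[v][k]
19  g := guard number (floor((k+1)/2) mod m_v) of v
20  if g is a process then wait until Sess[g] in {0,s}
21  else SWITCH(root of the tree of block g, s)
ENTER(s):
22  Sess[i] := s
23  for T := my block tree, then Main:
24      SWITCH(root(T),s)
25      for each v on my path in T, from leaf to root: MARK(v,s)
EXIT(s):
26  for T := Main, then my block tree:
27      CLEAN(T,s); r := root(T); (t,k) := Head[r]
28      if t = s and Ask[r][k] and OWNER(r) != s then Go[r][k] := true
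29  Sess[i] := 0
\end{verbatim}
\caption{The room: code for process $P_i$}
\label{froom}
\end{figure}

The following theorem is proved in Appendix II.

\begin{thm}
\label{roomthm}
The room uses $O(N)$ registers. In every finite or infinite execution in which calls of \textsc{Enter} with different sessions do not overlap, the following hold.
\begin{description}
\item[R1] Processes that are inside at the same time have the same session.
\item[R2] If a caller of \textsc{Enter} is at a wait statement and no process of another session is present, then the awaited condition is true.
\item[R3] \textsc{Exit} takes $O(\log N)$ steps. \textsc{Enter} takes $O(\log N)$ steps apart from unsuccessful tests in waits, and makes $O(\log N)$ RMRs in total.
\end{description}
\end{thm}

\section{The Tree GME Algorithm}
\label{algo}

It remains to send processes to the room one session at a time and in FCFS order. We call the resulting algorithm the Tree GME (TGME) Algorithm. It uses one room, a bit $\V{Color}$ (initially $0$), and a bit $\V{Turn}[i]$ for each process. For each color $c\in\{0,1\}$ it also uses:

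\begin{itemize}
\item two complete binary session trees $\V{Door}[c]$ and $\V{Race}[c]$, with $K_v=3$ at every node;
\item bits $\V{Open}[c]$, $\V{Mixed}[c]$, $\V{Drained}[c]$ and $\V{Taken}[c][1..N]$;
\item a priority queue $Q[c]$, initially empty.
\end{itemize}

Initially $\V{Open}[0]$ is true and the other flags are false.

The queue is a sequential data structure. \textsc{Insert}$(c,\V{rank},s)$ adds the caller with session $s$ and key $(\V{rank},\V{position})$, where $\V{position}$ is one more than the current size. It returns true if the queue was empty. Keys are ordered lexicographically. \textsc{First}$(c)$ returns the process with the least key, \textsc{Remove}$(c)$ removes the caller, and \textsc{Pure}$(c)$ tells whether all entries have the same session.

We store the queue in a binary tree with one leaf per process. Each node keeps the number of entries below it, their least key with its owner, and their common session if they have one. Every operation then takes $O(\log N)$ steps. Only \textsc{Insert} needs a lock, for which we use a tournament of Peterson's two-process locks \cite{Pet81}. This is a starvation-free read/write lock with $O(N)$ registers. It costs $O(\log N)$ RMRs, because while a process waits at a node, the opposite side writes the variables of that node only $O(1)$ times.

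The algorithm is given in Figures~\ref{faux} and~\ref{fmain}. The doorway is lines 41--43, the waiting room is lines 44--67, and the exit section is line 69.

\begin{figure}[ht]
\small
\begin{verbatim}
JOIN(d):
30  for each v on my path in Door[d], from leaf to root: MARK(v,1)
LEAVE(d):
31  CLEAN(Door[d],1)
32  if Color != d and OWNER(root(Door[d])) = 0 then Drained[d] := true
CLIMB(d):
33  for each non-root v on my path in Race[d], from the leaf up:
34      MARK(v,s)
35      if OWNER(sibling(v)) not in {0,s} then Mixed[d] := true; return false
36  return not Mixed[d]
TICKET(d):
37  lo := 0; hi := N
38  while hi - lo > 1:
39      m := floor((lo+hi)/2); if Taken[d][m] then lo := m else hi := m
40  Taken[d][hi] := true; return hi
\end{verbatim}
\caption{Methods of the TGME Algorithm; $s$ is the session of the caller}
\label{faux}
\end{figure}

\begin{figure}[ht]
\small
\begin{verbatim}
41  JOIN(0); JOIN(1); c := Color; LEAVE(1-c)
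42  fast := CLIMB(c)
43  if fast then rank := 0 else rank := TICKET(c)

44  if fast then
45      wait until Open[c]
46      ENTER(s); CLEAN(Race[c],s)
47      for each non-root v on my path in Race[c]:
            if OWNER(sibling(v)) not in {0,s} then Mixed[c] := true
48      if not Mixed[c] then LEAVE(c); goto 68
49  leader := INSERT(c,rank,s)
50  if fast then EXIT(s)
51  LEAVE(c)
52  if leader then
53      wait until Open[c]
54      Open[1-c] := false; Drained[c] := false; Color := 1-c
55      if OWNER(root(Door[c])) != 0 then wait until Drained[c]
56      Mixed[c] := false; Turn[FIRST(c)] := true
57  wait until Turn[i]; Turn[i] := false
58  if not fast then CLEAN(Race[c],s)
59  if rank > 0 then Taken[c][rank] := false
60  tail := PURE(c); REMOVE(c)
61  if not tail then
62      ENTER(s); last := PURE(c); Turn[FIRST(c)] := true
63      if last then wait until Open[1-c]
64      goto 68
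65  JOIN(1-c); fast := CLIMB(1-c); rank := -1
66  if Q[c] is empty then Open[1-c] := true else Turn[FIRST(c)] := true
67  c := 1-c; goto 44

68  CRITICAL SECTION
69  EXIT(s)
\end{verbatim}
\caption{The TGME Algorithm: an invocation of $P_i$ with session $s$}
\label{fmain}
\end{figure}

The execution is divided into {\em epochs} of alternating colors. A process registers in the $\V{Door}$ tree of its epoch and climbs the $\V{Race}$ tree. If it meets no conflict, it enters the room, removes its marks, and looks for conflicts once more. If it again finds none, it proceeds to the CS.

The second look is essential. It ensures that whenever $\V{Mixed}[c]$ is set, two conflicting processes {\em both} end up in the queue. As long as both remain active, every process conflicts with somebody. During that time P4 imposes no restriction, so processes may use locks and wait for members of their own session. The first process in the queue ends the epoch and waits until its members have been accepted or queued. The queue is then served in order.

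The conflict may disappear once the rest of the queue has a single session. Before that can happen, the remaining processes are {\em carried} into the next epoch, with priority over its other members. The process served just before them waits at line 63, which keeps the conflict alive until the transfer is complete. We show that no invocation is carried twice.

The complete proof of the following theorem is in Appendix III.

\begin{thm}
\label{main}
For any number of sessions, the TGME Algorithm satisfies P1 through P5 using only atomic reads and writes. An invocation makes $O(\log N)$ RMRs in the CC model. The doorway, the exit section and the bound in P4 are each $O(\log N)$ steps. The algorithm uses $O(N)$ registers, each holding $O(\log N)$ bits and at most one session number.
\end{thm}

If every process always requests its own identifier as its session, GME becomes ordinary mutual exclusion. Every deterministic deadlock-free read/write mutual exclusion algorithm for $N$ processes has an invocation with $\Omega(\log N)$ RMRs in the CC model \cite{AHW08}, and uses at least $N$ registers \cite{BL93}. Hence the time and space bounds of Theorem~\ref{main} are both asymptotically optimal for deterministic read/write algorithms.

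Our registers, like those of \cite{HGG18}, have logarithmic size apart from session numbers. We do not settle the question raised there of whether constant size suffices. We also do not claim the additional first-in-first-enabled property of \cite{JPT03}.

\section*{Appendix I: Properties of Session Trees}

In all proofs, a process stands for one particular invocation or visit when the context determines it. In this appendix we fix a finite or infinite execution in which the tree satisfies C1 and C2.

\begin{lem}
\label{records}
When tenure $k$ of a node begins, record $k$ is in its initial state. During the tenure it is written only by calls that read the header in that tenure. It is not reinitialized before all openers of tenure $k+1$ have returned. A call \textsc{Mark}$(v,s)$ writes {\tt full} into the current record of a tenure with session $s$.
\end{lem}

\begin{proof}
For $k\ge2$, record $k$ is initialized by the openers of tenure $k-1$, which return before tenure $k$ begins. Records $0$ and $1$ start in the initial state.

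The next initialization of record $k$ is by the openers of tenure $k+K_v-1\ge k+2$. By C1, these start after all calls of \textsc{Switch} and \textsc{Mark} that use the record for tenure $k$ have returned. By C2, all other writes for tenure $k$ also precede that initialization. So no write for one tenure affects a later use of the record. The last claim follows from C1, since no other session can switch $v$ during \textsc{Mark}$(v,s)$. \qed
\end{proof}

\begin{lem}
\label{seen}
Suppose that $y$ has marked $v$ with session $s$ before a call of \textsc{Owner}$(v)$ starts. Suppose that, until the call ends, $y$ does not start \textsc{Clean}, and no header on its path up to $v$ changes after $y$ marked that node. Then the call returns $s$.
\end{lem}

\begin{proof}
We use induction on the height of $v$. Both header reads see the tenure in which $y$ marked $v$. By Lemma~\ref{records}, the value read from the cell is {\tt full}, or is an identifier $x$ written at line 10 after the mark of $y$. In the first case the call returns $s$. This is the only case at a leaf.

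In the second case, suppose that the call finds $\V{Cert}[x][v]$ true. Process $x$ cleared this bit before writing the cell. So it set the bit afterwards, in the same iteration or a later one. That iteration read the header in the present tenure and passed line 9, so its session is $s$. It called \textsc{Owner} on the child of $v$ on the path of $y$, after $y$ marked $v$ and before our call ended. By induction that call returned $s$, so $x$ did not set the bit. This is a contradiction. \qed
\end{proof}

\begin{lem}
\label{real}
If a call of \textsc{Owner}$(v)$ returns $s\ne0$, then at some time during the call a process with session $s$ occupies $v$, or a tenure of $v$ with session $s$ begins. If $v$ is switched only from \textsc{Mark}, the first alternative holds.
\end{lem}

\begin{proof}
The second claim follows from the first, because a process marking $v$ occupies it. We prove the first by induction on the height of $v$.

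Suppose that neither alternative holds. Both header reads see session $s$, so they lie in one tenure $k$. The cell is not {\tt empty} when it is read. Consider the last write to it before that read, and let $b$ be its time. By Lemma~\ref{records}, this write is made in tenure $k$ by a process $x$ with session $s$.

We claim that no process with session $s$ occupies a child of $v$ between $b$ and the start of the call. Such a process occupies $v$ as well, so it finishes its iteration for $v$ before the call starts. That iteration reads tenure $k$ and writes the cell after $b$, which is impossible. For the same reason, the write at time $b$ is not a mark. So it is made at line 10.

The calls that $x$ then makes on the children end before our call starts. By the claim and induction, none of them returns $s$. Hence $x$ sets $\V{Cert}[x][v]$ before our call starts.

Suppose that $x$ clears the bit again before our call reads it. It does so in an iteration that reads tenure $k$, and so has session $s$. This iteration cannot overlap our call, so it writes the cell after $b$ and before the call. This is again impossible. Thus our call finds the bit true and returns $0$, a contradiction. \qed
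\end{proof}

\section*{Appendix II: Proof of Correctness of the Room}

We assume the hypothesis of Theorem~\ref{roomthm}. All calls of \textsc{Switch} and \textsc{Mark} on the trees of the room occur within \textsc{Enter}, with its session. So these trees satisfy C1.

\begin{lem}
\label{stable}
Let $T$ be a tree of the room that satisfies C2, and let $r$ be its root. From the time a process $y$ completes line 24 for $T$ until it starts cleaning $T$, the header of $r$ does not change and no process of another session marks a node of $T$.
\end{lem}

\begin{proof}
Let $y$ have session $s$, and let $k$ be the tenure of $r$ when $y$ completes line 24. This tenure has session $s$. Consider the first step that violates the claim for $y$. It belongs to an \textsc{Enter} of another session, which started after the \textsc{Enter} of $y$ returned. That call switches $r$ before it marks any node of $T$. So the first violation is a change of $\V{Head}[r]$, and its author found $\V{Go}[r][k]$ true.

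By Lemma~\ref{records}, this bit was set in tenure $k$, at line 17 or 28. In either case, some call of \textsc{Owner}$(r)$ that started after $\V{Ask}[r][k]$ was set returned a value other than $s$.

The bit $\V{Ask}[r][k]$ was set by an opener of tenure $k+1$. The \textsc{Enter} containing that opener cannot overlap the \textsc{Enter} of $y$. It cannot precede it either, since it would have ended tenure $k$. Thus $y$ had marked its whole path before the call of \textsc{Owner}$(r)$. No header on that path had changed since, as there had been no violation yet. By Lemma~\ref{seen} the call returned $s$, a contradiction. \qed
\end{proof}

\begin{lem}
\label{recycle}
All trees of the room satisfy C2.
\end{lem}

\begin{proof}
We treat the block trees first and then $\V{Main}$. Suppose that $z$, with session $s$, has read $\V{Head}[v]$ in tenure $k$ at line 8 or 27 and has not finished the resulting accesses. Write $m=m_v$. Let $g$ be the guard of $v$ that is $z$, or that contains $z$.

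The openers of tenure $j$ check guard $\lfloor j/2\rfloor\bmod m$. So among the $2m+1$ tenures $k+2,\ldots,k+2m+2$ there are two consecutive ones whose openers check $g$. If both have begun, one of them has a session $t\ne s$. An opener of that tenure then started after the read by $z$ and has completed line 20 or 21.

In a block tree this is impossible, because $\V{Sess}[z]=s$ throughout. In $\V{Main}$, process $z$ has not started cleaning its block tree. By Lemma~\ref{stable}, applied to that tree, its root keeps session $s$. So line 21 cannot complete with session $t$.

Therefore tenure $k+2m+2$ does not begin until $z$ has finished. An opener of tenure $k+K_v-1$ starts only after tenure $k+6m-2\ge k+2m+2$ has begun. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{roomthm}.}
By Lemmas~\ref{stable} and~\ref{recycle}, every process inside has the session stored in the root of $\V{Main}$. This proves R1.

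R2 is immediate for line 20. Suppose that at time $\tau$ a process is at line 18 for tenure $k$ of a root $r$. Let $t$ be the session of that tenure, and suppose that no process with session $t$ is present. By Lemma~\ref{records}, it suffices to show that $\V{Go}[r][k]$ has been set. This holds if tenure $k$ has ended, or if the waiting process set the bit at line 17.

Otherwise its call at line 17 returned $t$. By Lemma~\ref{real}, a process with session $t$ occupied $r$ after $\V{Ask}[r][k]$ was set. Let $z$ be the last process with session $t$ to finish cleaning this tree before $\tau$. It executes the rest of lines 27--28 before $\tau$. There it reads tenure $k$ and finds $\V{Ask}[r][k]$ true. By Lemma~\ref{real}, its call of \textsc{Owner} does not return $t$. So it sets $\V{Go}[r][k]$. This proves R2.

For R3, a call of \textsc{Switch} contains at most one nested call, and so has $O(1)$ steps and waits. Cleaning $\V{Main}$ takes $O(\log N)$ steps, and cleaning a block tree takes $O(B)$. During a wait at line 18, only true is written to the awaited bit, by Lemma~\ref{records}. During a wait at line 20, only $0$ or $s$ is written to $\V{Sess}[g]$, because no other session is executing \textsc{Enter}. So each wait costs $O(1)$ RMRs.

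Finally, $\V{Main}$ has $N/2^h$ nodes of height $h$, each with $6\max(1,2^h/B)$ records. The total is at most $12N+6N(1+\log N)/B=O(N)$. A block tree has $12B$ records. The headers, the packed certificates and $\V{Sess}$ take $O(N)$ more registers. \qed

\section*{Appendix III: Proof of Correctness of the TGME Algorithm}

Epoch $0$ begins at the initial time $b_0$. Epoch $e\ge1$ begins at the time $b_e$ of the $e$-th write to $\V{Color}$. When discussing epoch $e$ we write $c=e\bmod2$.

A process becomes a {\em member} of the current epoch when it reads $\V{Color}$ at line 41, or when it starts line 65. In the second case it is {\em carried} into that epoch. A member is {\em fast} if its \textsc{Climb} for the epoch returns true. It is {\em pending} until it calls \textsc{Leave}$(c)$ at line 48 or 51. The members that reach line 49 form the {\em batch} of the epoch. A member whose \textsc{Insert} returns true is a {\em leader}.

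A process is {\em accepted} when it reads false at line 48, or when its \textsc{Enter} at line 62 returns. From then on it stays inside the room until it has left the CS.

Let $d_e$ be the time at which the leader of epoch $e$ completes line 55. Let $o_{e+1}$ be the time at which a member of batch $e$ sets $\V{Open}[1-c]$ at line 66, and put $o_0=b_0$.

The $\V{Door}$ trees use only session $1$, so each of their headers changes at most once. They therefore satisfy C1 and C2, and their marked nodes satisfy the condition on headers in Lemma~\ref{seen}. The other parts of the algorithm depend on one another. To separate them, call a finite or infinite execution {\em regular} if it contains none of the following steps.

\begin{description}
\item[X1] A write of true to $\V{Drained}[d]$ at line 32, where that bit was reset at line 54 after the writer's read of $\V{Color}$ at line 32.
\item[X2] The start of an \textsc{Enter} while an \textsc{Enter} with another session is in progress.
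\item[X3] A step that violates C1 or C2 in a $\V{Race}$ tree.
\end{description}

In a regular execution, Theorem~\ref{roomthm} applies to the room and Appendix I applies to the $\V{Race}$ trees. Lemmas~\ref{epochs}--\ref{batch} concern regular executions. Lemma~\ref{regular} then shows that every execution is regular.

\begin{lem}
\label{epochs}
Each epoch $e$ has at most one leader, and
\[ b_e\le o_e<b_{e+1}<d_e<o_{e+1}, \]
where each event occurs only if the preceding ones do. Moreover:
\begin{enumerate}
\item[(a)] At $b_e$, the queue $Q[c]$ is empty, $\V{Mixed}[c]$ and all bits of $\V{Taken}[c]$ are false, and no visit to $\V{Race}[c]$ is in progress. Until $b_{e+2}$, only members of epoch $e$ use these objects.
\item[(b)] $\V{Open}[c]$ is false from $b_e$ until $o_e$, and true from $o_e$ until after $o_{e+1}$.
\item[(c)] No member of epoch $e$ is pending at or after $d_e$.
\item[(d)] After $d_e$, the members of the batch take turns in key order. A turn consists of lines 58--62, or of lines 58--61 and 65--66. The last turn ends at $o_{e+1}$.
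\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $e$. The state described in (a) holds initially for both colors. We show below that it is restored by $o_{e+1}$, which precedes $b_{e+2}$.

Nothing is removed from $Q[c]$ before line 56, so exactly the first process to insert itself is a leader. For $e\ge1$, the previous leader cleared $\V{Open}[c]$ just before $b_e$. So the leader passes line 53 only after $o_e$, and it then begins epoch $e+1$. The next reset of $\V{Open}[c]$ is by the leader of epoch $e+1$, which first waits for $o_{e+1}$. This gives (b).

Every member completes \textsc{Join}$(c)$ before $b_{e+1}$. A new member does so before reading $\V{Color}$, and a carried member does so before $o_e$. Since X1 does not occur, the leader completes line 55 only after some call of \textsc{Owner} on the root of $\V{Door}[c]$, started after $b_{e+1}$, has returned $0$. By Lemma~\ref{seen}, every member has then called \textsc{Leave}$(c)$. This proves (c).

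In particular, all insertions, calls of \textsc{Climb} and \textsc{Ticket}, and executions of lines 46--47 for epoch $e$ are over by $d_e$. The leader clears $\V{Mixed}[c]$ and gives the turn to the least key. Each process removes itself and then passes the turn on. A process that finds the queue impure leaves it nonempty. The last process finds it pure and sets $\V{Open}[1-c]$. This proves (d).

By then all tickets have been cleared at line 59, and every member has cleaned $\V{Race}[c]$ at line 46 or 58. This restores the state in (a). \qed
\end{proof}

Note that $\V{Mixed}[c]$, once set in epoch $e$, stays true until $d_e$. A member reaches line 49 only after it has been set.

In a $\V{Race}$ tree, a process is {\em admitted} to its leaf when it starts \textsc{Climb}. It is admitted to the parent of $v$ when its test at line 35 for $v$ finds no conflict. It remains admitted to these nodes until it starts cleaning the tree. A process marks only nodes to which it is admitted.

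\begin{lem}
\label{race}
Processes that are admitted to a node at the same time have the same session. If $y$ has marked $v$ with session $s$, then every later call of \textsc{Owner}$(v)$ that ends before $y$ starts cleaning returns $s$.
\end{lem}

\begin{proof}
We use induction on the height. The first claim, for heights up to $h$, shows that the headers marked by $y$ at those heights do not change until $y$ starts cleaning. With Lemma~\ref{seen}, this gives the second claim at height $h$.

The first claim is trivial at a leaf. Suppose that two conflicting processes are admitted to a node of height $h+1$. By induction they came through different children. The one that finished marking its child later then called \textsc{Owner} on the other child. By the second claim it saw the conflicting session, so it was not admitted. \qed
\end{proof}

\begin{lem}
\label{pair}
Suppose that $\V{Mixed}[c]$ is set in epoch $e$, for the first time at $a_e$. Then there are two conflicting members, both pending at $a_e$, neither of which is accepted at line 48 in epoch $e$.
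\end{lem}

\begin{proof}
Let $p$ make the write at $a_e$. It is pending, and it is not accepted at line 48. It has just seen a conflicting session at the sibling of a node $w$ on its path. By Lemma~\ref{real}, a process $z$ with that session occupied the sibling at some time $\tau$ during this call of \textsc{Owner}. By Lemma~\ref{epochs}(a), $z$ is a member of epoch $e$. Suppose that $z$ is accepted at line 48 in this epoch. There are two cases.

\begin{enumerate}
\item Process $p$ writes at line 35. It marked $w$ before $\tau$, and it does not clean before $d_e$. Process $z$ executes line 47 after $\tau$ and before $d_e$, and there it calls \textsc{Owner}$(w)$. By Lemma~\ref{race} it sees the session of $p$, and so sets $\V{Mixed}[c]$.

\item Process $p$ writes at line 47. It is inside the room from $\tau$ to $a_e$. Process $z$ finishes its \textsc{Clean} at line 46 no earlier than $\tau$, and is inside when it does so. By R1, this happens after $a_e$.
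\end{enumerate}

In both cases $z$ reads true at line 48, a contradiction. Finally, $z$ cannot reach line 49 before $a_e$, so it is still pending at $a_e$. \qed
\end{proof}

\begin{lem}
\label{batch}
Suppose that $d_e$ occurs. Then batch $e$ contains two different sessions, and the following hold.
\begin{enumerate}
\item[(a)] A member is carried at its turn exactly if it lies in the longest suffix of the batch, in key order, that has a single session. The member just before this suffix, called the closer, conflicts with it and is the only member to wait at line 63.
\item[(b)] A member carried into epoch $e$ is not carried again.
\item[(c)] If $o_{e+2}$ occurs, then every member of batch $e$ is inside the room at some time between the start of its turn and $o_{e+2}$.
\item[(d)] $\V{Open}[1-c]$ is not reset while the closer is at line 63.
\end{enumerate}
\end{lem}

\begin{proof}
The two processes of Lemma~\ref{pair} are in the batch, by Lemma~\ref{epochs}(c). Part (a) now follows from lines 60--63.

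The members carried into epoch $e$ share one session, by (a) for epoch $e-1$. They have rank $-1$, so they form a prefix of batch $e$. If one of them lay in the suffix of (a), the whole batch would have a single session. This proves (b).

For (c), a member that is not carried enters the room during its turn. A carried member that is fast in epoch $e+1$ enters at line 46 before $d_{e+1}$. Any other carried member enters at line 62 before $o_{e+2}$, by (b).

For (d), the next reset comes after $o_{e+2}$. By (c), a carried member is inside before then, and after the closer entered. By R1, the closer has left the room by that time. \qed
\end{proof}

\begin{lem}
\label{regular}
Every execution is regular.
\end{lem}

\begin{proof}
Otherwise consider the first step of type X1, X2 or X3. The preceding lemmas apply to the execution before this step.

{\em X1.} Let $z$ write $\V{Drained}[c]$, and let the reset be by the leader of epoch $e$. Before the reset, $z$ read $\V{Color}=1-c$. It did so in some epoch $f\le e-1$. The reset follows $o_e$, so the call of \textsc{Leave}$(c)$ by $z$ is in progress at $o_e$.

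If the call is at line 41, then at $o_e$ process $z$ is a pending member of an epoch no later than $f$. This contradicts Lemma~\ref{epochs}(c). Otherwise $z$ makes the call as a member of an epoch $g\le f$ of color $c$, so $g\le e-2$. If the call is at line 51, then $z$ is in batch $g$ and has not had its turn, although $o_{g+1}$ has passed. If it is at line 48, then $z$ is inside from before $d_g$ until after $o_{g+2}$. Some member of batch $g$ conflicts with $z$, and by Lemma~\ref{batch}(c) it is inside during that period. This contradicts R1.

{\em X2.} By Lemma~\ref{epochs}, the members of epoch $e$ execute \textsc{Enter} at line 46 only between $o_e$ and $d_e$. They execute it at line 62 only between $d_e$ and $o_{e+1}$, and one at a time. So two overlapping calls are both at line 46, by members of one epoch. Both callers are admitted to the root of $\V{Race}[c]$, so they have the same session by Lemma~\ref{race}.

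{\em X3.} Lemma~\ref{race} excludes a violation of C1. For C2, let $z$ be a member of epoch $e$ that has read tenure $k$ of a node $v$ at line 8, found its own session, and not yet written the cell. Since $K_v=3$, we must exclude an opener of tenure $k+2$.

If $z$ is at line 58, nobody climbs $\V{Race}[c]$ during its turn, so tenure $k$ continues. Otherwise $z$ is at line 46, and is both inside and pending. Let $u$ be the process that began tenure $k+1$. It is a member of epoch $e$, conflicts with $z$, and was admitted to $v$ when it changed the header. It can start cleaning only inside the room or after $d_e$, and neither is possible yet. So $u$ is still admitted to $v$. An opener of tenure $k+2$ would be admitted to $v$ and conflict with $u$, contrary to Lemma~\ref{race}. \qed
\end{proof}

\begin{lem}
\label{tickets}
If, for two members of one epoch, the call of \textsc{Ticket} by $p$ ends before the call by $q$ starts, then $q$ gets the larger ticket.
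\end{lem}

\begin{proof}
No ticket is cleared before $d_e$. A call sets bit $j>1$ only after it has read bit $j-1$ as true. So the true bits form a prefix. Each process takes at most one ticket in the epoch, so this prefix has length less than $N$ until $q$ writes. The ticket of $p$ lies in the prefix throughout the call by $q$. The ticket of $q$ is either $N$ or a position that $q$ read as false. \qed
\end{proof}

\begin{thm}
\label{fcfs}
The TGME Algorithm satisfies the FCFS property, with a doorway of $O(\log N)$ steps.
\end{thm}

\begin{proof}
Lines 41--43 contain no waits and take $O(\log N)$ steps. Let $p$ doorway precede a conflicting process $q$. It suffices to show that $p$ is accepted first, because R1 then keeps $q$ out of the room until $p$ has left the CS.

Suppose that $q$ is accepted as a member of epoch $e$ while $p$ has not been accepted. The first epoch of $p$ is no later than that of $q$. By $o_e$, every member of an earlier epoch has been accepted or carried. So $p$ is also a member of epoch $e$. If $q$ had been carried into epoch $e$, then so would $p$, contrary to Lemma~\ref{batch}(a). Hence $q$ was not carried. Process $p$ finished its \textsc{Climb} for epoch $e$ before the doorway of $q$ or, if $p$ was carried, before $o_e$. There are three cases.

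\begin{enumerate}
\item Process $q$ is not fast. Then it has a ticket. Either $p$ has rank at most $0$, or it has a smaller ticket by Lemma~\ref{tickets}.

\item Process $q$ is fast and $p$ is not. Then $\V{Mixed}[c]$ was true when $p$ finished climbing, and false at line 36 of $q$. So $p$ was carried and has rank $-1$. Also $\V{Mixed}[c]$ was set before $o_e$, so $q$ is not accepted at line 48.

\item Both are fast. Both were admitted to the root before $q$ called \textsc{Enter} at line 46. By Lemma~\ref{race}, $p$ had by then started its \textsc{Clean} at line 46, inside the room. By R1, $p$ called \textsc{Exit} before the \textsc{Enter} of $q$ returned. As $p$ was not accepted, it had read true at line 48 and completed line 49. So $q$ is not accepted at line 48 and is inserted after $p$. The rank of $p$ is at most $0$, which is the rank of $q$.
\end{enumerate}

In every case $q$ is accepted at line 62, and $p$ is in the batch with a smaller key. At the turn of $p$ the queue still contains $q$, so it is not pure. Hence $p$ is accepted before $q$, a contradiction. \qed
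\end{proof}

\begin{thm}
The TGME Algorithm satisfies Mutual Exclusion and Bounded Exit, with an exit section of $O(\log N)$ steps.
\end{thm}

\begin{proof}
A process in the CS is inside the room, so R1 gives P1. The exit section is one call of \textsc{Exit}, so R3 gives P3. \qed
\end{proof}

\begin{thm}
\label{ce}
The TGME Algorithm satisfies Concurrent Entry, with a bound of $O(\log N)$ steps.
\end{thm}

\begin{proof}
If $a_e$ exists, call the period from $a_e$ to $o_{e+1}$ {\em contended}. At every moment of this period, two conflicting processes are active. Until $d_e$, they are the two processes of Lemma~\ref{pair}. From then until the closer removes itself, the queue contains two sessions. After that, the closer and the remaining members of the batch conflict, and none of them can enter the CS before $o_{e+1}$. So during a contended period, every active process conflicts with some active process.

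Now take an interval in which no process conflicting with $p$ is active. It meets no contended period. A member of epoch $e$ is in lines 49--57 only during the contended period of that epoch. So in our interval $p$ neither uses the lock nor waits at lines 53, 55 or 57.

For a member of epoch $e$, the condition at line 45 is false only between $b_e$ and $o_e$. This lies in the contended period of epoch $e-1$. By Lemma~\ref{batch}(d), the condition at line 63 is false only in the contended period of epoch $e$. By R2, the conditions awaited within \textsc{Enter} are true in our interval.

Thus every wait of $p$ in the interval succeeds at once. By Lemma~\ref{batch}(b), $p$ goes through lines 44--67 at most twice. It therefore takes $O(\log N)$ steps. \qed
\end{proof}

\begin{thm}
The TGME Algorithm satisfies Starvation Freedom.
\end{thm}

\begin{proof}
We first show that every process inside the room eventually calls \textsc{Exit}. Outside the CS, such a process can wait only for the lock at line 49, or at line 63. The lock is starvation-free and protects code without waits. When a closer waits at line 63, the remaining members of its batch are to be carried. They reach line 57 without waiting, and their turns contain no waits. So $o_{e+1}$ occurs, and by Lemma~\ref{batch}(d) the closer proceeds.

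While a call of \textsc{Enter} is in progress, no process of another session becomes present. Those already present eventually leave. By R2, every call of \textsc{Enter} therefore returns.

Now suppose that $o_e$ occurs, as $o_0$ does. Every member of epoch $e$ is eventually accepted at line 48 or inserted into the queue, and completes \textsc{Leave}$(c)$. If the batch is empty, all members reach the CS. Otherwise the leader passes line 53 and begins epoch $e+1$.

Suppose that the leader waits forever at line 55. Then $o_{e+1}$ never occurs, and no member of epoch $e+1$ reaches the CS. So there are only finitely many visits to $\V{Door}[c]$, and all of them finish. The leader's call of \textsc{Owner} returned a nonzero value, so by Lemma~\ref{real} some visit finishes after $b_{e+1}$. The process whose visit finishes last reads $\V{Color}\ne c$ at line 32. By Lemma~\ref{real}, its call of \textsc{Owner} returns $0$. So it sets $\V{Drained}[c]$, a contradiction.

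Thus $d_e$ occurs. Every turn then finishes, and $o_{e+1}$ occurs. By induction, every member of every epoch reaches the CS or is carried. By Lemma~\ref{batch}(b), it is carried at most once. \qed
\end{proof}

\begin{thm}
\label{cost}
The TGME Algorithm uses $O(N)$ registers, each holding $O(\log N)$ bits and at most one session number. It has $O(\log N)$ RMR complexity in the CC model.
\end{thm}

\begin{proof}
The room, the four other session trees, the queues with their locks, and the arrays of bits each take $O(N)$ registers. Every index, identifier, rank and size has $O(N)$ possible values. A packed certificate has at most $1+\log N$ bits. Only headers, queue nodes and $\V{Sess}$ hold session numbers, one each.

An invocation goes through lines 44--67 at most twice, so it makes $O(1)$ calls from Figure~\ref{fmain}. Each costs $O(\log N)$ RMRs, by R3, by the bound for the lock, or because it takes $O(\log N)$ steps.

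It remains to count the waits at lines 45, 53, 55, 57 and 63. Each is on one bit, and only true is written to that bit during the wait. For lines 45 and 53 this follows from Lemma~\ref{epochs}, and for line 63 from Lemma~\ref{batch}(d). The bit of line 55 is next reset by the leader of epoch $e+2$. The bit of line 57 is reset only by the waiting process. So each of these waits costs $O(1)$ RMRs. \qed
\end{proof}

Theorems~\ref{fcfs}--\ref{cost} together prove Theorem~\ref{main}.

\end{document}
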